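# Undecidability of the Convergence Rate of the Difference-of-Convex Algorithm with Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le Thi, Huynh and Pham Dinh proved that bounded sequences of the Difference-of-Convex algorithm converge when the objective is subanalytic and continuous on its closed domain, one component is strongly convex, and one has a locally Lipschitz derivative. They also bounded the rate through the Łojasiewicz exponent. We show that, under the same hypotheses, no algorithm can determine the rate or the limit. We construct one convex program, with a polynomial objective on a product of discs and an interval, and a computable family of rational starting points. The error at iteration $k$ is doubly exponentially small if an associated computation runs forever, and is equivalent to $4/\sqrt{k}$ if it halts. For a second, nonconvex polynomial program, it is undecidable whether the limit is a global minimizer. Both phenomena occur for trust-region subproblems in dimension six, after an arbitrarily small semialgebraic $C^{1,1}$ perturbation of the objective. Finally, consider semialgebraic programs defined over the rationals, with a strongly convex first component, a $C^{1,1}$ second component and an algebraic starting point. A real number $p\ge3$ is an order of convergence for such a program if and only if it is the limit of a computable sequence of rationals. All results concern exact arithmetic, and the second component is not strongly convex in our constructions.

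**Keywords** Difference-of-Convex programming · Difference-of-Convex algorithm · Convergence rate · Undecidability · Semialgebraic function · Trust-region subproblem

**Mathematics Subject Classification** 90C26 · 90C30 · 03D35 · 14P10

## 1 Introduction

A Difference-of-Convex (DC) program consists in minimizing $f=g-h$, where $g$ and $h$ are convex. The DC algorithm (DCA) replaces $h$ by an affine minorant at the current point and solves the resulting convex program [1,2]. Le Thi, Huynh and Pham Dinh [3] posed the problem of determining its convergence rate. Adapting the method of Attouch and Bolte [4], they proved that, for subanalytic data and under the hypotheses (H) of Section 2, every bounded DCA sequence converges. They bounded its error in terms of the Łojasiewicz exponent of $f$ at the limit, and proposed to compute this exponent for further classes of programs. For trust-region subproblems, that work was continued by Jiang and Li [5].

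Such a bound leaves three questions open for a given starting point: which rate actually occurs, which critical point is reached, and how large the constant in the bound is. For analytic gradient flows the asymptotic behavior is very rigid. A convergent trajectory has a limiting direction, by the solution of Thom's gradient conjecture [6]. If it converges slowly, then it follows an exact power law with a rational exponent [7]. Recent preprints prove that it eventually stays inside or outside any given subanalytic set [8,9]. One may therefore expect the asymptotic behavior of the DCA to be computable from the data, at least when they are polynomial.

We prove that this expectation is false. In all our constructions $g=\frac12\|\cdot\|^2+\chi_C$, where $C$ is a Euclidean ball or a product of balls, and $h$ is of class $C^{1,1}$ near $C$. Thus (H) holds and every iterate is unique. The results are the following.

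- There is one convex polynomial program on which it is undecidable, given a rational starting point, whether the DCA converges Root-linearly (Theorem 3.1 and Corollary 3.1). On this program the DCA is the gradient projection method with the classical step $1/L$.
- There is one nonconvex polynomial program on which it is undecidable whether the limit is the global minimizer. The sequences concerned all converge Root-linearly, but the constants in this estimate cannot be computed.
- The rate and the limit are also undecidable for two trust-region subproblems in $\mathbb R^6$, once a suitable convex semialgebraic function is added to $h$. The Lipschitz constant of its gradient can be arbitrarily small (Theorem 4.1).
- For semialgebraic data over $\mathbb Q$, with $g$ strongly convex, $h$ of class $C^{1,1}$ and an algebraic starting point, the possible orders of convergence $p\ge3$ are exactly the limit computable numbers in that range (Theorem 4.3). In particular, the order can be noncomputable.

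We also show that the discrete form of Thom's conjecture fails for the DCA on a strongly convex quartic program in four variables (Example 3.1).

Undecidability is classical for piecewise affine dynamical systems [10–12]. Our simulation of a machine by saturation functions follows that literature, but the systems considered there are not descent methods. For gradient descent, computational hardness results are given in [13,14]. We also use the logarithmic correspondence between positive polynomials and piecewise linear functions [15], and the smooth convex interpolation theorem [17,18]. Theorem 4.3 is modeled on the characterization of entropies by Hochman and Meyerovitch [16].

The new ingredient is a way to put a computation inside a convergent descent method. On a curved constraint, the normal derivative of $h$ affects the next iterate but not the values of the objective on the constraint. It can therefore carry information without interfering with descent.

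Section 2 collects the required facts on the DCA, counter machines and interpolation. Section 3 treats polynomial data. Section 4 deals with trust-region subproblems and orders of convergence, and Section 5 states the limits of the results.

## 2 Preliminaries

The space $X=\mathbb R^n$ carries the Euclidean norm. For a closed convex set $C$, we denote its indicator function by $\chi_C$ and the projection onto it by $P_C$. The modulus of strong convexity of a convex function $g$ is $\rho(g)$. For lower semicontinuous proper convex functions $g,h$, and with the convention $+\infty-(+\infty)=+\infty$, we consider

$$\inf\{f(x):=g(x)-h(x):x\in X\}.\tag{$P_{dc}$}$$

The DCA chooses $y^k\in\partial h(x^k)$ and then a minimizer $x^{k+1}$ of $g-\langle y^k,\cdot\rangle$. A point $x$ is critical iff $\partial g(x)\cap\partial h(x)\ne\emptyset$. The hypotheses of [3] are the following.

**(H)** The function $f$ is subanalytic, its domain is closed, and it is continuous on its domain. Near each critical point, $g$ or $h$ has a locally Lipschitz gradient. Moreover, $\rho(g)+\rho(h)>0$.

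**Theorem 2.1** ([3], Theorems 3.4 and 3.5) *Under* (H), *a bounded DCA sequence converges to a critical point $x^\infty$. Let $\theta$ be a Łojasiewicz exponent of $f$ at $x^\infty$. If $\theta\le1/2$, then $\|x^k-x^\infty\|\le cq^k$ for some $c>0$ and $q\in\,]0,1[$. If $\theta>1/2$, then $\|x^k-x^\infty\|=O(k^{(1-\theta)/(1-2\theta)})$.*

The first estimate is called *Root-linear convergence*. If $x^k\neq x^\infty$ for all $k$ and

$$p=\lim_{k\to\infty}\left(-\log\|x^k-x^\infty\|\right)^{1/k}$$

exists, then $p$ is the *order of convergence*. It coincides with the R-order of [19].

When $g=\frac12\|\cdot\|^2+\chi_C$ and $h$ is differentiable near $C$, the DCA reads

$$x^{k+1}=P_C(\nabla h(x^k)).\tag{1}$$

If, in addition, $C$ is compact and semialgebraic and $h$ is semialgebraic and $C^{1,1}$ near $C$, then (H) holds. When $h$ is a polynomial that is convex on a cube $\Omega$ containing $C$ in its interior, the second DC component is understood to be $h+\chi_\Omega$.

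A set or function is *semialgebraic over $\mathbb Q$* iff it is defined by a first-order formula of the ordered field $\mathbb R$ with rational coefficients. Such formulas admit effective quantifier elimination [20]. A real number is *limit computable* iff it is the limit of a computable sequence of rationals. Some of these numbers are not computable.

**Counter Machines**

A counter machine has states $1,\dots,s$ and finitely many counters with values in $\mathbb N$. Each state carries one instruction, of one of two kinds:

- go to a prescribed state, possibly after adding $1$ to one counter or subtracting $1$ from it;
- test whether one counter is zero, and go to one of two prescribed states accordingly.

Subtractions are preceded by tests, so that they act only on positive counters. The state $s\ne1$ is the halting state, and its instruction is to go to $s$. For a machine with two counters started in the configuration $(q,n_1,n_2)=(1,N,0)$, let $T(N)\in\mathbb N\cup\{\infty\}$ be the first time at which the state is $s$.

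**Theorem 2.2** (Minsky [21]) *Counter machines compute all computable functions. There is a machine with two counters for which the set $\{N:T(N)<\infty\}$ is undecidable.*

We fix such a machine $\mathcal M$, and $T(N)$ always refers to it.

**Smooth Convex Interpolation**

The next result is known [17,18]. We include its proof because we need the extension to be semialgebraic.

**Proposition 2.1** *Let $L>0$, and let $\mathcal E$ be a nonempty set of triples $(x,y,v)\in X\times X\times\mathbb R$ such that*

$$v'-v-\langle y,x'-x\rangle\ge\frac1{2L}\|y'-y\|^2\tag{2}$$

*for any two of them. Then there is a convex function $h:X\to\mathbb R$ with $L$-Lipschitz gradient such that $h(x)=v$ and $\nabla h(x)=y$ on $\mathcal E$. If $\mathcal E$ is semialgebraic, then so is $h$. The same holds over $\mathbb Q$ when $L$ is rational.*

*Proof* Set $\varphi(w):=\sup_{\mathcal E}\{\langle x,w\rangle-v+\frac1{2L}\|w-y\|^2\}$. By (2), $\varphi(y)=\langle x,y\rangle-v$ for each triple, and therefore $x\in\partial\varphi(y)$. The function $\varphi$ is proper and lower semicontinuous, with $\rho(\varphi)\ge1/L$. Hence its conjugate $h:=\varphi^*$ has the required properties. It is defined from $\mathcal E$ and $L$ by a first-order formula. □

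## 3 Convergence Rate of DCA with Polynomial Data

We first show that the DCA on a product of discs follows a prescribed polynomial recursion up to bounded factors. We then construct a recursion that simulates $\mathcal M$ in spite of such factors.

**DCA on a Product of Discs**

Let $\mathbb D$ be the closed unit disc of $\mathbb R^2$, and let $\mathbb S:=\{(a,b):a^2+b^2=1,\ a>0,\ b>0\}$. The coordinates in $(\mathbb R^2)^m$ are $(a_j,b_j)$, and we write $\beta_j:=1-b_j$. On $\mathbb S$ one has

$$a_j^2/2\le\beta_j\le a_j^2.\tag{3}$$

Let $P_1,\dots,P_m$ be nonzero sums of squares of monomials in $\beta=(\beta_1,\dots,\beta_m)$. For $\varepsilon>0$, define

$$h_0(a,b):=\sum_{j=1}^m\Big(2b_j+\frac14\beta_j^2+\frac\varepsilon2a_j^2P_j(\beta)\Big).\tag{4}$$

We write $d$ and $d^2$ for the first and second derivatives in a direction $(\delta a,\delta b)$.

**Lemma 3.1** (i) *Uniformly on $[-2,2]^{2m}$, as $\varepsilon\to0$,*

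$$\Big(\frac12-O(\varepsilon)\Big)\|\delta b\|^2\le d^2h_0\le\Big(\frac12+O(\varepsilon)\Big)\|(\delta a,\delta b)\|^2.$$

(ii) *Let $\varepsilon$ be small enough and $x\in\mathbb S^m$. Suppose that $y$ differs from $\nabla h_0(x)$ only in its $b$-components, by at most $1/8$ in each. Then $x^+:=P_{\mathbb D^m}(y)$ belongs to $\mathbb S^m$, and*

$$\frac{\varepsilon^2}{18}\beta_jP_j(\beta)^2\le\beta_j^+\le2\varepsilon^2\beta_jP_j(\beta)^2,\qquad j=1,\dots,m.\tag{5}$$

*Proof* (i) For a monomial $M(\beta)$, direct differentiation gives

$$d^2\big(\tfrac12a_j^2M^2\big)=(M\,\delta a_j+2a_j\,dM)^2-3a_j^2(dM)^2+a_j^2M\,d^2M.$$

The first term is nonnegative and the other two are $O(\|\delta b\|^2)$. This proves the lower bound. The upper bound is immediate.

(ii) The $j$-th block $y_j$ of $y$ has first component $\varepsilon a_jP_j(\beta)$. Its second component is within $1/8+O(\varepsilon)$ of $2-\beta_j/2$. For small $\varepsilon$, these components lie in $]0,1]$ and $[5/4,9/4]$, respectively. Hence $1<\|y_j\|<3$, the $j$-th block of $x^+$ is $y_j/\|y_j\|\in\mathbb S$, and $a_j^+=\varepsilon a_jP_j(\beta)/\|y_j\|$. Now (5) follows from (3). □

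**Example 3.1** Take $m=2$, $P_1=\beta_2^2$, $P_2=\beta_1^2$ and $\varepsilon$ small. By Lemma 3.1, the quartic $h_0$ is convex and $\frac12\|\cdot\|^2-h_0$ is strongly convex on $[-2,2]^4$. Run (1) on $\mathbb D^2$ from a point of $\mathbb S^2$. By (5), $\beta^k\to0$, and $\lambda_k:=\log_2(\beta_1^k/\beta_2^k)$ satisfies

$$|\lambda_{k+1}+3\lambda_k|\le\log_236<6.$$

If $|\lambda_0|\ge6$, then $\lambda_k$ alternates in sign and $|\lambda_{k+1}|\ge2|\lambda_k|$. By (3), the secant $(x^k-x^\infty)/\|x^k-x^\infty\|$ approaches the $a_1$-axis and the $a_2$-axis in turn. Thus the sequence has no limiting direction, and it crosses the hyperplane $a_1=a_2$ infinitely often.

**A Polyhedral DC Map Simulating the Machine**

Let $S(\tau):=\min\{1,3\tau-1\}-\min\{0,3\tau-1\}$. Then $S(\tau)=0$ for $\tau\le1/3$ and $S(\tau)=1$ for $\tau\ge2/3$. We define $F:\mathbb R^{s+2}\to\mathbb R^{s+2}$ by starting from $(0,\dots,0,\xi_{s+1},\xi_{s+2})$ and adding the following terms for each state $q$.

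- If $q$ goes to $q'$ without a test, add $S(\xi_q)$ to component $q'$. If it changes counter $i$ by $\pm1$, also add $\pm S(\xi_q)$ to component $s+i$.
- If $q$ goes to $q'$ when counter $i$ is zero and to $q''$ otherwise, add $S(\xi_q-\xi_{s+i})$ to component $q'$ and $S(\xi_q)-S(\xi_q-\xi_{s+i})$ to component $q''$.

Put $G(\xi):=(\xi+8F(\xi))/9$. We say that $\bar\xi$ *represents* the configuration $(q,n_1,n_2)$ iff $\bar\xi_q\in[8/9,1]$, the other components among the first $s$ lie in $[0,1/9]$, and $\bar\xi_{s+i}=8n_i/9$ for $i=1,2$.

**Lemma 3.2** *If $\bar\xi$ represents a configuration, then $G(\bar\xi)$ represents the next one. If, moreover, $\|\xi-\bar\xi\|_\infty\le1/9$, then $\|G(\xi)-G(\bar\xi)\|_\infty\le\|\xi-\bar\xi\|_\infty$.*

*Proof* Let $\|\xi-\bar\xi\|_\infty\le1/9$. For a state $r\neq q$, both $\xi_r$ and $\xi_r-\xi_{s+i}$ are at most $1/3$, so $r$ contributes nothing to $F(\xi)$. For the current state, $\xi_q\ge7/9$. Furthermore, $\xi_q-\xi_{s+i}\ge2/3$ if $n_i=0$, while $\xi_q-\xi_{s+i}\le1/3$ if $n_i\ge1$.

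Let $(q^+,n_1^+,n_2^+)$ be the next configuration. It follows that

$$G_{q^+}(\xi)=\frac{\xi_{q^+}+8}9,\qquad G_r(\xi)=\frac{\xi_r}9\ \ (r\le s,\ r\ne q^+),\qquad G_{s+i}(\xi)=\xi_{s+i}+\frac89(n_i^+-n_i).$$

These formulas give both assertions. □

**From Minima to Polynomials**

Set $m:=2(s+3)$. For $\ell\in\mathbb R^m$, let

$$Z_i(\ell):=\ell_{2i+1}-\ell_{2i+2},\qquad i=0,\dots,s+2.$$

When $Z_0>0$, put $\xi:=(Z_1,\dots,Z_{s+2})/Z_0$. Set also $F_0:=1$.

A sum of minima of affine functions is again such a minimum. Hence each $F_i$ is a difference of two minima of affine functions with integer coefficients. Multiplying by $Z_0$, we obtain nonempty finite sets $\mathcal A_1,\dots,\mathcal A_m\subset\mathbb Z^m$ such that, whenever $Z_0>0$,

$$Z_0F_i(\xi)=\min_{\alpha\in\mathcal A_{2i+1}}\langle\alpha,\ell\rangle-\min_{\alpha\in\mathcal A_{2i+2}}\langle\alpha,\ell\rangle,\qquad i=0,\dots,s+2.\tag{6}$$

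Define $\zeta\in\mathbb Z^m$ by $\langle\zeta,\ell\rangle=2Z_s(\ell)-Z_0(\ell)$. Let $\mathbf 1:=(1,\dots,1)$, and choose an integer $D$ so large that $D\mathbf 1$, $D\mathbf 1-\zeta$ and all the vectors $D\mathbf 1+2\alpha$ have positive components. In multi-index notation, set

$$P_j(\beta):=\sum_{\alpha\in\mathcal A_j}\big(\beta^{D\mathbf 1+2\alpha}\big)^2,\qquad\mu(\beta):=\beta^{D\mathbf 1-\zeta}-\beta^{D\mathbf 1}.\tag{7}$$

The vector $\bar\xi^0:=(1,0,\dots,0,8N/9,0)$ represents the initial configuration with input $N$.

**Lemma 3.3** *For every $K\ge1$, there is an even integer $W>0$ with the following property. Let $N\in\mathbb N$, and let $\beta^k\in\,]0,1[^m$ and $\ell^k:=-\log_2\beta^k$ satisfy*

$$K^{-1}\le\frac{\beta_j^{k+1}}{\beta_j^kP_j(\beta^k)^2}\le K\quad\text{for all }j,k,\qquad\big\|Z(\ell^0)-9W(N+1)(1,\bar\xi^0)\big\|_\infty\le1.\tag{8}$$

*Then $\mu(\beta^k)<0$ for $k<T(N)$, and $\mu(\beta^k)>0$ for $k\ge T(N)$.*

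*Proof* A finite sum of positive terms lies between its largest term and a fixed multiple of it. Taking logarithms in (8) therefore gives

$$\ell_j^{k+1}=\ell_j^k+4D\langle\mathbf 1,\ell^k\rangle+8\min_{\alpha\in\mathcal A_j}\langle\alpha,\ell^k\rangle+O(1),$$

where the error bound depends only on $K$ and the sets $\mathcal A_j$. The second term does not depend on $j$, so it cancels in $Z^{k+1}:=Z(\ell^{k+1})$. By (6), as long as $Z_0^k>0$,

$$Z^{k+1}=9Z_0^k\,(1,G(\xi^k))+e^k,\qquad\|e^k\|_\infty\le E,\tag{9}$$

with a constant $E\ge1$ independent of $N$, $k$ and $W$.

Choose an even integer $W\ge54E$. Then $Z_0^0\ge W(N+1)$, and the first component of (9) gives $Z_0^k\ge2^kW(N+1)$ by induction.

Let $\bar\xi^{k+1}:=G(\bar\xi^k)$. By Lemma 3.2, $\bar\xi^k$ represents the configuration at time $k$. Put $d_k:=\|\xi^k-\bar\xi^k\|_\infty$. By (8),

$$d_0\le\frac{1+\|\bar\xi^0\|_\infty}{Z_0^0}\le\frac{2E}W.$$

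If $d_k\le1/9$, then Lemma 3.2 gives $\|G(\xi^k)\|_\infty\le N+k+2$. Dividing (9) by its first component, we get

$$d_{k+1}\le d_k+\frac{E(1+\|G(\xi^k)\|_\infty)}{Z_0^{k+1}}\le d_k+\frac{E(k+3)}{2^{k+1}W}.$$

Since $\sum_{k\ge0}(k+3)2^{-k-1}=4$, induction yields $d_k\le6E/W\le1/9$ for all $k$. Thus $\xi_s^k\le2/9$ for $k<T(N)$, and $\xi_s^k\ge7/9$ for $k\ge T(N)$. The conclusion follows from

$$\mu(\beta^k)=(\beta^k)^{D\mathbf 1}\big(2^{Z_0^k(2\xi_s^k-1)}-1\big).\qquad\square$$

**The Main Result**

Let $C:=\mathbb D^m\times[0,1]$, $\Omega:=[-2,2]^{2m+1}$ and $g:=\frac12\|\cdot\|^2+\chi_C$. The last coordinate is denoted by $t$. Let $x^*$ and $x^{**}$ be the points with $a=0$, $b=\mathbf 1$, and with $t=0$ and $t=1$, respectively.

**Theorem 3.1** *There exist polynomials $h_1,h_2$ with rational coefficients, convex on $\Omega$, and a computable sequence of rational points $x_N\in C$, with the following properties. The programs $f_i=g-h_i$ satisfy* (H), *and the DCA started at $x^0=x_N$ behaves as follows.*

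(i) *The function $f_1$ is convex, its polynomial part has a $1$-Lipschitz gradient on $\Omega$, and $x^*$ is its unique minimizer. If $T(N)=\infty$, then $\|x^k-x^*\|=O(2^{-2^k})$. If $T(N)<\infty$, then*

$$\lim_{k\to\infty}\sqrt k\,\|x^k-x^*\|=4.$$

(ii) *The unique global minimizer of $f_2$ is $x^{**}$, while $x^*$ is not a local minimizer. The limit $x^\infty$ is $x^*$ if $T(N)=\infty$, and $x^{**}$ if $T(N)<\infty$. In both cases $\|x^k-x^\infty\|=O(2^{-2^k})$. In the second case, $\|x^k-x^\infty\|\ge1$ for all $k\le T(N)$.*

*Proof* With $P_j$ and $\mu$ from (7) and $h_0$ from (4), define

$$h_1:=h_0+\frac12t^2-\frac1{128}\big(t-\varepsilon\mu(\beta)\big)^4,\qquad h_2:=h_0+\big(t+\varepsilon\mu(\beta)\big)^2.$$

Here $\varepsilon>0$ is a rational number subject to finitely many smallness conditions, none of which involves $N$. The first is $|\varepsilon\mu|\le1/10$ on $\Omega$.

*Step 1: Convexity and minimizers.* Put $u:=t-\varepsilon\mu$, so that $3u^2/32\le1/2$ on $\Omega$. Then

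$$d^2(h_1-h_0)=(\delta t)^2-\frac3{32}u^2(\delta t-\varepsilon\,d\mu)^2+\frac\varepsilon{32}u^3d^2\mu$$

lies between $-O(\varepsilon)\|\delta b\|^2$ and $(\delta t)^2+O(\varepsilon)\|\delta b\|^2$. Likewise, $d^2(h_2-h_0)\ge-O(\varepsilon)\|\delta b\|^2$. By Lemma 3.1(i), for small $\varepsilon$ we have $0\preceq\nabla^2h_1\preceq I$ and $\nabla^2h_2\succeq0$ on $\Omega$. This proves (H) and the assertions on convexity and on the gradient of $f_1$.

On $C$ one has $\beta\ge0$, and the polynomials $P_j$ and $\mu$ vanish at $\beta=0$. Therefore, on $C$,

$$f_i=-\frac{3m}2+\sum_j\Big(\frac{a_j^2}2+\frac{\beta_j^2}4\Big)+(1+O(\varepsilon))\sum_j\beta_j+\psi_i(t),$$

where $\psi_1(t)=t^4/128$ and $\psi_2(t)=-t^2/2$. The assertions on minimizers follow.

*Step 2: The starting points.* Take $W$ from Lemma 3.3 with $K=18/\varepsilon^2$. The vector $\bar Z:=9W(N+1)(1,\bar\xi^0)$ has even nonnegative integer components. Put $l_{2i+1}:=\bar Z_i/2$, $l_{2i+2}:=0$ and $\tau_j:=2^{-l_j-1}$, and define $x_N$ by

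$$a_j=\frac{2\tau_j}{1+\tau_j^2},\qquad b_j=\frac{1-\tau_j^2}{1+\tau_j^2},\qquad t=0.$$

This point is rational and lies in $\mathbb S^m\times\{0\}$. It satisfies $\beta_j^0\le2/5$ and $\tau_j^2\le\beta_j^0\le2\tau_j^2$. Hence $\ell_j^0\in[2l_j+1,2l_j+2]$, and the second condition in (8) holds.

*Step 3: The disc variables.* The functions $h_i-h_0$ do not depend on $a$, and their derivatives in $b$ are $O(\varepsilon)$ on $\Omega$. So Lemma 3.1(ii) applies at each iteration of (1), whatever the value of $t^k$. By (5) and Lemma 3.3, the numbers $\mu_k:=\varepsilon\mu(\beta^k)$ satisfy

$$\mu_k<0\ \text{ for }k<T(N),\qquad\mu_k>0\ \text{ for }k\ge T(N).\tag{10}$$

Since $\beta_j^2$ divides $P_j$, (5) also gives $\beta_j^{k+1}\le(\beta_j^k)^5$ for small $\varepsilon$. Thus $\beta_j^k\le2^{-5^k}$. In view of (3), the quantities $a^k$, $\beta^k$ and $\mu_k$ are all $O(2^{-2^k})$.

*Step 4: The last variable.* For $f_1$, the iteration is

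$$t^{k+1}=P_{[0,1]}\Big(t^k-\frac{(t^k-\mu_k)^3}{32}\Big).$$

By (10), $t^k=0$ for $k\le T(N)$. This settles the case $T(N)=\infty$.

Suppose that $T:=T(N)<\infty$. Then $t^{T+1}>0$. For $k\ge T$, the argument of the projection is a convex combination of $t^k$ and $\mu_k\in\,]0,1[$, with weight at most $1/32$ on $\mu_k$. Hence the projection is inactive and $t^{k+1}\ge\frac{31}{32}t^k$. It follows that $\mu_k/t^k\to0$, and so

$$t^{k+1}=t^k-(1+o(1))\frac{(t^k)^3}{32}.$$

Therefore $t^k\to0$ and $(t^{k+1})^{-2}-(t^k)^{-2}\to1/16$. This gives $\sqrt k\,t^k\to4$ and proves (i).

For $f_2$, the iteration is $t^{k+1}=P_{[0,1]}(2t^k+2\mu_k)$. Again $t^k=0$ for $k\le T(N)$. If $T<\infty$, then $t^{T+1}>0$ and $t^{k+1}\ge\min\{1,2t^k\}$ for $k>T$. Hence $t^k=1$ for all large $k$, which proves (ii). □

**Corollary 3.1** *For the two fixed programs of Theorem 3.1, no algorithm performs any of the following tasks for all the rational starting points $x_N$:*

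(i) *decide whether the DCA sequence for $f_1$ converges Root-linearly;*

(ii) *decide whether the DCA sequence for $f_2$ converges to a global minimizer, or compute its limit to within $1/3$;*

(iii) *find rationals $c>0$ and $q\in\,]0,1[$ such that the DCA sequence for $f_2$ satisfies $\|x^k-x^\infty\|\le cq^k$ for all $k$, although such numbers exist for every $N$.*

*Proof* An algorithm for (i) or (ii) would decide whether $T(N)<\infty$; for (ii), note that $\|x^*-x^{**}\|=1$. Given $c$ and $q$ as in (iii), compute $k$ with $cq^k<1$. By Theorem 3.1(ii), either $T(N)<k$ or $T(N)=\infty$, and $k$ steps of $\mathcal M$ tell which. Each case contradicts Theorem 2.2. □

*Remark 3.1* In Theorem 3.1(i), the objective, its decomposition and the limit do not depend on $N$. Neither does the Łojasiewicz exponent at the limit. Exact knowledge of that exponent therefore does not make the rate decidable. Since $\nabla h_1=\mathrm{id}-\nabla f_1$, where $f_1$ stands for its polynomial part, the result also applies to gradient projection with step $1/L$ on a convex polynomial program.

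## 4 Applications to Trust-Region Subproblems and Orders of Convergence

With semialgebraic data, Proposition 2.1 lets us prescribe the normal derivative of $h$ directly. For unit vectors $w,w'$ and any $\nu\ge0$,

$$-\langle\nu w,w'-w\rangle=\frac\nu2\|w'-w\|^2\ge0.\tag{11}$$

Thus adding $\nu w$ to the prescribed gradient at $w$ can only increase the left side of (2), however $\nu$ depends on $w$.

### 4.1 Trust-Region Subproblems

For $\sigma\in\{1,2\}$, let $Q_\sigma:=\operatorname{diag}(1,1,1,1,1,1-2\sigma)$, and consider

$$\min\Big\{\frac12x^TQ_\sigma x-2x_5-\eta(x):\ x\in\mathbb R^6,\ \|x\|\le1\Big\}.\tag{12}$$

Let $B$ be the unit ball. We use the decomposition

$$g=\tfrac12\|\cdot\|^2+\chi_B,\qquad h(x)=2x_5+\sigma x_6^2+\eta(x).$$

For $\eta=0$, the resulting iteration is the trust-region DCA of [2], with parameter equal to the largest eigenvalue of $Q_\sigma$. The standard basis of $\mathbb R^6$ is denoted by $e_1,\dots,e_6$.

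**Theorem 4.1** *For every $\varepsilon>0$, there exist a convex function $\eta$ on $\mathbb R^6$ and a computable sequence of rational unit vectors $x_N$ with the following properties. The function $\eta$ is semialgebraic over $\mathbb Q$, has an $\varepsilon$-Lipschitz gradient, and vanishes with its gradient at $e_5$. For the DCA applied to* (12) *from $x_N$:*

(i) *if $T(N)=\infty$, then $\|x^k-e_5\|=O(2^{-2^k})$ for both values of $\sigma$;*

(ii) *if $T(N)<\infty$ and $\sigma=1$, then $\sqrt k\,\|x^k-e_5\|\to1$;*

(iii) *if $T(N)<\infty$ and $\sigma=2$, then $x^k$ converges to the global minimizer $\frac12e_5+\frac{\sqrt3}2e_6$.*

*For $\sigma=2$, the point $e_5$ is not a local minimizer. Consequently, Root-linear convergence is undecidable for $\sigma=1$, and convergence to a global minimizer is undecidable for $\sigma=2$.*

*Proof* Write $x=(w,t)$, $w=(a,b)\in\mathbb R^4\times\mathbb R$ and $a=(u,z)\in\mathbb R\times\mathbb R^3$. Let $e:=(0,1)\in\mathbb R^4\times\mathbb R$. Fix a rational $L>0$ with $4L\le\min\{\varepsilon,1/2\}$.

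*Step 1: A piecewise linear model.* For a small rational $\delta>0$, encode the configuration $(q,n_1,n_2)$ by

$$\bar\xi=8^q(1,\delta2^{-n_1},\delta2^{-n_2}).$$

For each state $q\ne s$, consider the set

$$\{\tau(1,r_1,r_2):8^q/2\le\tau\le2\cdot8^q,\ 0\le r_1,r_2\le\delta\}.$$

If $q$ tests counter $i$, replace this set by its two subsets $r_i=\delta$ and $r_i\le\delta/2$. We obtain finitely many disjoint compact sets $K_j$, each of which determines a state $q$ and the next state $q'$. Put

$$\lambda_j:=8^{q'-q},\qquad A_j:=\lambda_j\operatorname{diag}(1,d_1,d_2),\qquad B_j:=A_j-\lambda_jI,$$

where $d_i$ is $1/2$, $2$ or $1$ according as counter $i$ is increased, decreased or unchanged. If $\bar\xi$ encodes a nonhalting configuration and $\vartheta\in[1/2,2]$, then $\vartheta\bar\xi$ lies in some $K_j$, and $A_j\bar\xi$ encodes the next configuration.

We claim that, for small $\delta$, there is $c>0$ such that, for all $\xi\in K_j$ and $\xi'\in K_{j'}$,

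$$\Gamma:=\langle(B_{j'}-B_j)\xi',\xi'\rangle+\langle A_j(\xi'-\xi),\xi'-\xi\rangle\ge c\|\xi'-\xi\|^2.\tag{13}$$

The matrices $A_j$ are positive definite and do not depend on $\delta$. If the two sets belong to the same state, then $B_{j'}=B_j$, since these matrices vanish for tests. Otherwise $\|\xi'-\xi\|\ge1$, while the first term is $O(\delta^2)$ because the first diagonal entry of each $B_j$ is zero. This proves (13), and we fix $\delta$.

*Step 2: Interpolation.* Below, $u_0>0$ is a small rational number, and all implied constants are independent of it. For $0<u\le u_0$ and $\xi\in K_j$, put

$$w:=\Big(u,\ u^2\xi,\ \sqrt{1-u^2-u^4\|\xi\|^2}\Big),\qquad v:=H_j(w),\qquad y:=\nabla H_j(w)+\lambda_ju^8w,$$

where $H_j(u,z,b):=u^6/6+u^8\langle B_jz,z\rangle/2$. Explicitly,

$$y=\big(u^5+\lambda_ju^9+4u^{11}\langle B_j\xi,\xi\rangle,\ \ u^{10}A_j\xi,\ \ \lambda_ju^8b\big).\tag{14}$$

Let $\Sigma$ be the set of these points $w$, and let $J:=\{be:|b|\le1\}$. We verify (2) for the triples $(w,y,v)$ together with the triples $(w',0,0)$, $w'\in J$.

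Take first two points of $\Sigma$, with parameters $(u,\xi,j)$ and $(u',\xi',j')$. Let $U:=\max\{u,u'\}$, and let $\Delta$ be the left side of (2). The term $u^6/6$ contributes

$$\frac{u'^6-u^6}6-u^5(u'-u)\ge\frac16U^4(u'-u)^2.$$

By (11), the remaining terms contribute at least

$$\begin{aligned}R(u'):={}&\tfrac12u'^{12}\langle B_{j'}\xi',\xi'\rangle-\tfrac12u^{12}\langle B_j\xi,\xi\rangle-u^{10}\langle B_j\xi,u'^2\xi'-u^2\xi\rangle\\&-4u^{11}\langle B_j\xi,\xi\rangle(u'-u)+\tfrac12\lambda_ju^8\|u'^2\xi'-u^2\xi\|^2.\end{aligned}$$

One has $R(u)=u^{12}\Gamma/2$, $R''=O(U^{10})$ on $[0,U]$, and

$$R'(u)=u^{11}\big(6\langle B_{j'}\xi',\xi'\rangle-2\langle B_j\xi,\xi'\rangle-4\langle B_j\xi,\xi\rangle+2\lambda_j\langle\xi'-\xi,\xi'\rangle\big).$$

The bracket is $O(\|\xi'-\xi\|)$. Indeed, it vanishes when $j=j'$ and $\xi=\xi'$, and distinct sets $K_j$ are at positive distance. Taylor's formula, (13) and Young's inequality give

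$$R(u')\ge\frac c4u^{12}\|\xi'-\xi\|^2-O(U^{10})(u'-u)^2.$$

Hence, for small $u_0$,

$$\Delta\ge\frac1{12}U^4(u'-u)^2+\frac c4u^{12}\|\xi'-\xi\|^2.$$

Changing first $(\xi,j)$ and then $u$ in (14), we find

$$\|y'-y\|=O\big(u^8\|\xi'-\xi\|+U^4|u'-u|\big).$$

Therefore $\|y'-y\|^2=O(u_0^4)\Delta$.

Take next $w\in\Sigma$ and $w'\in J$. The left sides of (2), in the two possible orders, are

$$\tfrac16u^6+O(u^{12})\qquad\text{and}\qquad\tfrac56u^6+O(u^{12})+\lambda_ju^8(1-\langle w,w'\rangle),$$

whereas $\|y\|^2=O(u^{10})$. For two points of $J$, both sides of (2) vanish. So (2) holds with our constant $L$ once $u_0$ is small. Let $\eta_1:\mathbb R^5\to\mathbb R$ be given by Proposition 2.1.

*Step 3: Detection of halting.* The closure of $\Sigma$ is $\bar\Sigma=\Sigma\cup\{e\}$. Let $B'$ be the unit ball of $\mathbb R^5$, and define

$$V:=\operatorname{conv}\big((B'\times\{-1\})\cup(\bar\Sigma\times\{0\})\cup(J\times\{1\})\big)-\mathbb R_+e_6,$$

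$$\eta(w,t):=2\eta_1(w)+L\operatorname{dist}((w,t),V)^2.$$

The set $V$ is closed and convex. Thus $\eta$ is convex and semialgebraic over $\mathbb Q$, with a $4L$-Lipschitz gradient. It vanishes with its gradient on $J\times[-1,1]$. It is nondecreasing in $t$, because $V-\mathbb R_+e_6=V$. Hence, on $B$,

$$\|\nabla\eta\|\le\tfrac12\|a\|,\qquad0\le\eta\le\tfrac14\|a\|^2,\qquad\partial_t\eta\ge0.\tag{15}$$

Let $w\notin\bar\Sigma\cup J$ be a unit vector. Since $w$ is an extreme point of $B'$, we have $(w,0)\notin V$, whereas $(w,-1)\in V$. By convexity,

$$\partial_t\eta(w,0)>0.\tag{16}$$

*Step 4: The iterates before halting.* Let $\bar\xi^k$ encode the configuration at time $k$. Put $\omega:=(u_0/2,\,u_0^2\bar\xi^0/2)$ and

$$x_N:=\frac{(2\omega,\ 1-\|\omega\|^2,\ 0)}{1+\|\omega\|^2}.$$

This is a rational point of $\Sigma\times\{0\}$, with $\xi=(1+\|\omega\|^2)\bar\xi^0$.

At a point $(w,0)$ with $w\in\Sigma$, one has $\nabla h=2(e+y,0)$. By (14), the next iterate is a unit vector with

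$$t^+=0,\qquad b^+>0,\qquad u^+=u^5(1+O(u^4)),\qquad z^+/(u^+)^2=(1+O(u^4))A_j\xi,$$

where the last error factor is a scalar. For small $u_0$, we have $0<u^+\le u^2\le u/2$. The product of these scalar factors and of $1+\|\omega\|^2$ then stays in $[1/2,2]$. By induction, $t^k=0$ and $z^k=\vartheta_k(u^k)^2\bar\xi^k$ with $\vartheta_k\in[1/2,2]$, for all $k\le T(N)$. This proves (i).

*Step 5: The iterates after halting.* Let $T=T(N)<\infty$. Since the state $s$ is not among those defining $\Sigma$, we have $w^T\notin\bar\Sigma\cup J$. By (15) and (16), $t^k>0$ for all $k>T$. Also, $\partial_bh\ge3/2$ on $B$. Hence all iterates are unit vectors with $b^k>0$, and $\|a^{k+1}\|\le\|a^k\|/3$. The ratios $\tau_k:=t^k/b^k$ therefore satisfy

$$\tau_{k+1}=(1+O(3^{-k}))\frac{\sigma\tau_k}{\sqrt{1+\tau_k^2}}+\gamma_k,\qquad0\le\gamma_k=O(3^{-k}).$$

Put $s_k:=\tau_k^{-2}$ for $k>T$. Dropping $\gamma_k$ gives $s_{k+1}\le(1+O(3^{-k}))(s_k+1)$, so $s_k=O(k)$. Thus $\gamma_k$ is a relative error of size $O(\sqrt k\,3^{-k})$, and

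$$s_{k+1}=\frac{s_k+1}{\sigma^2}+O(2^{-k}).$$

For $\sigma=1$, we get $s_k=k+O(1)$, which proves (ii). For $\sigma=2$, we get $s_k\to1/3$, which gives the limit in (iii).

Finally, for $\sigma=2$, (15) shows that the objective is at least $2b^2-2b-3/2$ on $B$, with equality on the circle $a=0$, $b^2+t^2=1$. This expression is minimal at $b=1/2$, and it is smaller for $b\in\,]0,1[$ than for $b=1$. The assertions on minimizers follow. □

### 4.2 Orders of Convergence

On a product of discs, each disc supplies its own normal derivative. This allows the DCA to follow an arbitrary Lipschitz semialgebraic map while it converges.

For $0<r\le1/4$ and $\xi\in[1,2]^d$, put $\xi_0:=1$. Let $x(r,\xi)\in\mathbb S^{d+1}$ be the point with $a_j=r\xi_j$ for $j=0,\dots,d$.

**Theorem 4.2** *Let $K\subset[1,2]^d$ be nonempty, compact and semialgebraic. Let $\Phi:K\to[1,2]^d$ be Lipschitz and semialgebraic, and let $\pi:K\to\{3,4,\dots\}$ be locally constant. Then there is a convex semialgebraic function $h$ on $\mathbb R^{2d+2}$, with Lipschitz gradient, such that*

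$$P_{\mathbb D^{d+1}}\big(\nabla h(x(r,\xi))\big)=x\big(r^{\pi(\xi)},\Phi(\xi)\big)\qquad\text{for all }0<r\le1/4,\ \xi\in K.$$

*If $K$, $\Phi$ and $\pi$ are semialgebraic over $\mathbb Q$, then so is $h$.*

*Proof* Let $x_j=(a_j,b_j)$ and $x_j^+=(a_j^+,b_j^+)$ be the blocks of $x(r,\xi)$ and of its required image. Define

$$\nu_j:=\frac{(1+b_j)a_j^+}{a_jb_j^+-a_j^+b_j},\qquad y_j:=(0,1+b_j)+\nu_jx_j,\qquad v:=\sum_j\Big(b_j+\frac{b_j^2}2\Big).$$

With $\Phi_0:=1$, one has

$$\nu_j=r^2\,\frac{r^{\pi-3}(1+b_j)\Phi_j}{\xi_jb_j^+-r^{\pi-1}\Phi_jb_j},$$

and the last denominator is at least $1/2$. Hence $\nu_j>0$. Moreover, $(\nu_jx_j)_j=r^2\Psi(r,\xi)$, where $\Psi$ is bounded and Lipschitz on $[0,1/4]\times K$. By the choice of $\nu_j$, the vector $y_j$ is a positive multiple of $x_j^+$. Its norm exceeds $1$, so $P_{\mathbb D}(y_j)=x_j^+$.

It remains to check (2). By (11), its left side is at least $\frac12\|b'-b\|^2$. Since $|b_j'-b_j|\ge\frac12|r'^2\xi_j'^2-r^2\xi_j^2|$ for $j=0,\dots,d$, we have

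$$|r'^2-r^2|+r^2\|\xi'-\xi\|=O(\|b'-b\|).$$

As $r^2|r'-r|\le|r'^2-r^2|$, it follows that

$$\|y'-y\|\le\|b'-b\|+\|r'^2\Psi(r',\xi')-r^2\Psi(r,\xi)\|=O(\|b'-b\|).$$

Thus (2) holds for a large rational $L$, and Proposition 2.1 applies. □

Suppose that an orbit $\xi^{k+1}=\Phi(\xi^k)$ stays in $K$. The DCA started at $x(1/4,\xi^0)$ then converges to the point with $a=0$ and $b=\mathbf 1$, and

$$-\log\|x^k-x^\infty\|=(\log4)\prod_{i<k}\pi(\xi^i)+O(1).\tag{17}$$

**Corollary 4.1** *For each integer $P>3$, there is one semialgebraic DC program on $\mathbb D^2$, satisfying* (H), *on which every $p\in[3,P]$ is the order of convergence from some real starting point. From other starting points, the limit defining the order does not exist.*

*Proof* Take $K=[1,4/3]\cup[5/3,2]$. Let $(\Phi(\xi),\pi(\xi))$ be $(3\xi-2,3)$ on the first interval and $(3\xi-4,P)$ on the second. Each interval is mapped onto $[1,2]$, so every infinite sequence of the two intervals is the itinerary of an orbit. By (17), an itinerary visiting the second interval with frequency $\alpha$ gives the order $3^{1-\alpha}P^\alpha$. An itinerary with no limiting frequency gives no order. □

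We now describe the orders that occur when the data and the starting point have finite descriptions.

**Theorem 4.3** *For a real number $p\ge3$, the following are equivalent.*

(i) *The number $p$ is the order of convergence of a DCA sequence with an algebraic starting point, for a program satisfying* (H) *in which $g$ and $h$ are semialgebraic over $\mathbb Q$, $g$ is strongly convex, and $h$ has a Lipschitz gradient.*

(ii) *The number $p$ is limit computable.*

*Proof* (i) ⇒ (ii). The map $x^k\mapsto x^{k+1}$ is single-valued and semialgebraic over $\mathbb Q$. By quantifier elimination, $\{x^k\}$ is a computable sequence of algebraic points. Since $p>1$, we have $\|x^k-x^\infty\|\le2^{-k}$ beyond some index. Using this index as a constant of the algorithm, we can compute $x^\infty$ to any precision. Hence, for large $k$, the numbers $(-\log\|x^k-x^\infty\|)^{1/k}$ can be computed to within $1/k$. This gives (ii).

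(ii) ⇒ (i). Choose an integer $P>p$, and define $\alpha\in[0,1[$ by $p=3^{1-\alpha}P^\alpha$. Then $\alpha$ is limit computable. So there is a computable sequence $(u_l,v_l)\in\mathbb N^2$ with $u_l+v_l=l$ and $u_l/l\to\alpha$. We construct a counter machine that never halts and visits a set of marked states with frequency $\alpha$.

A background machine, started with zero counters, computes the pairs $(u_l,v_l)$ in turn. It writes them alternately into two pairs of counters. The most recently completed pair $(u,v)$ is called current, and the background machine leaves it untouched until the next pair is complete. Initially the current pair is $(0,0)$.

After each background instruction, we insert two transfers. The first moves $u$ to a spare counter and back, using only marked states. The second does the same for $v$, using only unmarked states. The background states are unmarked. Only finitely many states are needed to record the background state and which pair is current.

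Call a background instruction together with its two transfers a round. A round has $6(u+v)+5$ steps, of which $6u+2$ are marked. Thus the lengths of the rounds tend to infinity, and their proportions of marked steps tend to $\alpha$. In the $i$-th round one has $u+v\le i$, since each background instruction adds at most $1$. The length of this round is therefore negligible compared with the total length of the preceding ones. Hence the marked states have frequency $\alpha$.

Suppose that this machine has $s'$ states and $d-1$ counters. Encode its configurations by

$$\xi=(1+q/s',\ 1+2^{-n_1},\dots,1+2^{-n_{d-1}}),$$

and let

$$K:=\{1+q/s':1\le q\le s'\}\times([1,3/2]\cup\{2\})^{d-1}.$$

The state and the outcomes of all tests are constant on each connected component of $K$. Increasing and decreasing a counter act on its coordinate by $\tau\mapsto(\tau+1)/2$ and $\tau\mapsto\min\{2,2\tau-1\}$, respectively. So one step of the machine is given by a Lipschitz map $\Phi:K\to[1,2]^d$, semialgebraic over $\mathbb Q$.

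Let $\pi=P$ on the marked states and $\pi=3$ elsewhere. Apply Theorem 4.2, and start the DCA at the algebraic point $x(1/4,\xi^0)$. By (17), its order of convergence is $3^{1-\alpha}P^\alpha=p$. □

## 5 Conclusions

The hypotheses of [3] ensure that a bounded DCA sequence converges, but they do not make its asymptotic behavior computable. On fixed polynomial programs satisfying them, Root-linear convergence and global optimality of the limit are undecidable, and the constants in the rate estimate cannot be computed from the starting point. The first two statements also hold for arbitrarily small semialgebraic $C^{1,1}$ perturbations of two trust-region subproblems in $\mathbb R^6$. In the semialgebraic class of Theorem 4.3, limit computability is the only restriction on an order of convergence $p\ge3$.

These are worst-case results in exact arithmetic, and the computation is carried by coordinates that tend to zero superlinearly. The constructions need $h$ to have a degenerate curvature at the limit. They do not cover the different iteration obtained by adding $\frac\rho2\|\cdot\|^2$ to both components. We also leave open whether $\eta$ in Theorem 4.1 can be a polynomial, and which orders occur in $]1,3[$.
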